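# Fast Soft Permutation Matrices with Optimal Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting onto the permutahedron yields soft ranks in $O(n\log n)$ time, but no soft permutation matrix. We ask whether a well-behaved doubly stochastic matrix lies behind these ranks, and we construct one by averaging along the regularization path. It equals the hard permutation matrix when the scores are at least $\varepsilon$ apart. Its expected ranks are exactly those of Blondel et al. (2020), and its transpose is the Jacobian of a continuously differentiable sorting operator. It takes $O(n\log n)$ time to build and $O(n)$ time to apply or to backpropagate through. Our main result is that this single matrix is optimal for all features at once: whichever features it reorders, in either direction, the output has the smallest Lipschitz constant of any operator that is exact on the same inputs. In Frobenius norm the constant is $\sqrt2/\varepsilon$ in every dimension, against $\Omega(n/\varepsilon)$ for the maximum-entropy and minimum-norm matrices with the same ranks. Conversely, every optimal operator must have the projection as its ranks. We also obtain a sharp Lipschitz form of the Hardy–Littlewood–Pólya theorem.

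## 1. Introduction

Sorting a vector of scores $\theta\in\mathbb R^n$ produces three objects: the sorted values $s(\theta)$, the ranks $r(\theta)$, and a **permutation matrix** $\Pi(\theta)$. The matrix links the other two, since away from ties

$$
\frac{\partial s(\theta)}{\partial\theta}=\Pi(\theta)^\top,\qquad r(\theta)=\Pi(\theta)\,(1,\dots,n)^\top. \tag{1}
$$

It is also what a model needs to reorder feature vectors, to apply position-dependent discounts, or to decide which items belong to the top $k$. Since it is piecewise constant, gradient-based training requires a relaxation.

Many relaxations are available. Cuturi et al. (2019) use entropic optimal transport, while Grover et al. (2019) and Prillo & Eisenschlos (2020) use row-wise softmaxes. All three take at least quadratic time. Berthet et al. (2020) average over random perturbations, and Petersen et al. (2021) soften a sorting network. Struski et al. (2025) derive $O(n\log n)$ operators and a closed-form doubly stochastic matrix from sums of Laplace distribution functions. Their matrix has positive entries, so it never equals the hard one.

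Blondel et al. (2020) reach $O(n\log n)$ time by avoiding the matrix. Their soft rank is a projection onto the permutahedron, and it equals the hard rank when the scores are $\varepsilon$ apart. Sander et al. (2023) extend this approach to top-$k$ operators, with a separate projection for each $k$. The missing matrix has been regarded as the price of the method. Paulus et al. (2026) present it as the approach that does not relax permutation matrices, and Struski et al. (2025) leave it out of a comparison because it returns no probabilities.

In this paper, we ask whether **there is a good soft permutation matrix behind the projection**. Each soft rank vector is an average of permutations, so some doubly stochastic matrix reproduces it. The difficulty is to choose these matrices so that they vary slowly with the scores, and the two most obvious choices fail (Proposition 6). We give a choice that preserves both identities in (1), costs no more than sorting, and has **exactly optimal** Lipschitz constants. To our knowledge, no soft permutation operator was known to attain these constants, at any computational cost. We proceed as follows.

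- We express the regularization path of the projection in an orthonormal Haar basis adapted to the scores (§3).
- We average along this path to define a soft permutation matrix and a smooth sort, and we establish their properties (§4).
- We prove that the matrix is optimally smooth for all features simultaneously, and that optimality forces the ranks to be the projection (§5).
- We derive $O(n\log n)$ computation and $O(n)$ differentiation (§6).
- We give applications to eigenprojectors and to least trimmed squares (§7).

## 2. Preliminaries

Let $n\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. We set $\rho:=(n,\dots,1)$, $\iota:=(1,\dots,n)$, $J:=\mathbf 1\mathbf 1^\top/n$ and $\alpha_j:=e_j-e_{j+1}$. The set of doubly stochastic matrices is $\mathcal B$. The cone of sorted vectors is $\mathcal K:=\{v: v_1\ge\dots\ge v_n\}$, and $\operatorname{iso}$ denotes the Euclidean projection onto it.

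We let $\Pi(\theta)$ be a permutation matrix such that $s(\theta):=\Pi(\theta)^\top\theta\in\mathcal K$, with ties broken arbitrarily. Its rows index items and its columns index positions.

**Projections.** The permutahedron $\mathcal P(w)$ is the convex hull of the permutations of $w$. For $w\in\mathcal K$, the Euclidean projection of $\theta$ onto it is (Blondel et al., 2020, Proposition 3)

$$
P(\theta,w)=\theta-\Pi(\theta)\operatorname{iso}(s(\theta)-w). \tag{2}
$$

The quadratically regularized soft rank and soft sort of that paper are $r_{\varepsilon Q}(\theta):=P(-\theta/\varepsilon,\rho)$ and $s_{\varepsilon Q}(\theta):=P(\rho/\varepsilon,s(\theta))$.

**Exact operators.** From now on we fix $w_1>\dots>w_n$ and write

$$
\delta_j:=w_j-w_{j+1},\qquad \delta:=\min_j\delta_j,\qquad \bar w:=w-Jw .
$$

We call $\theta$ **separated** if $s_j(\theta)-s_{j+1}(\theta)\ge\delta_j$ for all $j$. We call a map $N:\mathbb R^n\to\mathbb R^{n\times n}$ **exact** if $N(\theta)=\Pi(\theta)$ for every separated $\theta$. The main case is $w=\varepsilon\rho$, where $\theta$ is separated when any two scores differ by at least $\varepsilon$.

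## 3. The regularization path in a Haar basis

We describe in this section the path $t\mapsto\operatorname{iso}(s-tw)$ for $t\ge0$, where $s:=s(\theta)$. By (2), it determines $P(\theta,tw)$.

**Merging blocks.** Start from the partition of the positions into singletons. For adjacent blocks $B$ and $C$, with $B$ first, let

$$
t(B,C):=\frac{\operatorname{mean}(s_B)-\operatorname{mean}(s_C)}{\operatorname{mean}(w_B)-\operatorname{mean}(w_C)}\ \ge 0 .
$$

At step $k=1,\dots,n-1$, merge an adjacent pair $(B_k,C_k)$ for which this ratio is smallest, and call the ratio $t_k$. Set $t_0:=0$ and $t_n:=\infty$. Let $A_k$ be the matrix that averages within the blocks present after $k$ merges, so that $A_0=I$ and $A_{n-1}=J$.

To each merge we attach

$$
h_k:=\sqrt{\frac{|B_k||C_k|}{|B_k|+|C_k|}}\left(\frac{\mathbf 1_{B_k}}{|B_k|}-\frac{\mathbf 1_{C_k}}{|C_k|}\right),\qquad \omega_k:=\langle h_k,w\rangle>0,\qquad g_k:=\frac{h_k}{\omega_k}.
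$$

With this notation, $t_k=\langle g_k,s\rangle$.

> **Lemma 1 (Haar expansion of the path).**
> 1. The vectors $h_k$ form an orthonormal basis of $\mathbf 1^\perp$, and $A_{k-1}-A_k=h_kh_k^\top$.
> 2. Each $g_k$ is a convex combination of $\alpha_1/\delta_1,\dots,\alpha_{n-1}/\delta_{n-1}$.
> 3. We have $t_0\le t_1\le\dots\le t_{n-1}$, and for all $t\ge0$,
> $$\operatorname{iso}(s-tw)=J(s-tw)+\sum_{k=1}^{n-1}(t_k-t)_+\,\omega_kh_k. \tag{3}$$
> For $t\in[t_k,t_{k+1})$, the level sets of this vector are the blocks present after $k$ merges.

See §A.1 for the proof. The ingredients of this lemma are known. For $w\propto\rho$, the merging rule computes the one-dimensional convex clustering path (Hocking et al., 2011; Chiquet et al., 2017; Radchenko & Mukherjee, 2017). The $h_k$ are unbalanced Haar wavelets (Girardi & Sweldens, 1997).

## 4. Soft permutation matrices and smooth sorting

Let $A(t)$ be the matrix that averages over the level sets of $\operatorname{iso}(s-tw)$. By (2) and Lemma 1, the path $t\mapsto P(\theta,tw)$ starts at $0$ and has velocity $\Pi(\theta)A(t)w$. The matrix $\Pi(\theta)A(t)$ is doubly stochastic, but it jumps as $\theta$ varies. Integrating over $t$ removes the jumps.

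**Operators.** We define the **soft permutation matrix** and the **smooth sort** by

$$
M(\theta):=\Pi(\theta)\int_0^1A(t)\,dt,\qquad S(\theta):=\int_0^1\big(\operatorname{iso}(s-tw)+tw\big)\,dt .
$$

When $w=\varepsilon\rho$, we write $M_\varepsilon$ and $S_\varepsilon$. Both integrals can be evaluated.

> **Proposition 1 (Closed forms).** Neither operator depends on how ties are broken, and
> $$M(\theta)=\Pi(\theta)\Big(J+\sum_k\min(t_k,1)\,h_kh_k^\top\Big), \tag{4}$$
> $$S(\theta)=s(\theta)+\frac12\sum_k(1-t_k)_+^2\,\omega_kh_k. \tag{5}$$

See §A.2 for the proof. For instance, take $\theta=(2.9,0.1,1.2)$ and $\varepsilon=2$. The merges occur at $t_1=0.55$ and $t_2=0.75$, which gives

$$
M_\varepsilon(\theta)=\frac1{60}\begin{pmatrix}50&5&5\\5&11&44\\5&44&11\end{pmatrix},\qquad M_\varepsilon(\theta)\iota=(1.25,\,2.65,\,2.1)=r_{\varepsilon Q}(\theta).
$$

**Properties.** The first two items below are the soft counterparts of (1).

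> **Proposition 2 (Properties of $M$ and $S$).**
> 1. **Consistency.** $M(\theta)\in\mathcal B$ and $M(\theta)w=P(\theta,w)$. In particular, $M_\varepsilon(\theta)\iota=r_{\varepsilon Q}(\theta)$.
> 2. **Differentiability.** $M$ is continuous and piecewise affine. $S$ is continuously differentiable everywhere, with Jacobian $M(\theta)^\top$.
> 3. **Exactness.** If $\theta$ is separated, then $M(\theta)=\Pi(\theta)$ and $S(\theta)=s(\theta)$.
> 4. **Symmetry.** $M(R\theta)=RM(\theta)$ and $S(R\theta)=S(\theta)$ for every permutation matrix $R$.
> 5. **Order preservation.** $S(\theta)\in\mathcal K$. If $v\in\mathcal K$ and $\theta_i\ge\theta_l$, then $[M(\theta)v]_i\ge[M(\theta)v]_l$.
> 6. **Convexity and error.** If $v\in\mathcal K$, then $\langle v,S(\theta)\rangle$ is convex in $\theta$, and $0\le\langle v,S(\theta)-s(\theta)\rangle\le\frac12\langle v,\bar w\rangle$.

See §A.3 for the proof. Summing the first $k$ columns of $M$ gives soft top-$k$ masks that are nested in $k$. Each mask respects the order of the scores and is the gradient of a convex function.

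**Sampling.** Draw $t$ uniformly from $[0,1]$, sort the items, and shuffle them uniformly within each block of $A(t)$. Item $i$ then lands in position $j$ with probability $M(\theta)_{ij}$. For $w=\varepsilon\rho$, this random ranking has mean $r_{\varepsilon Q}(\theta)$.

**Relation to the earlier soft sort.** The Jacobian of $s_{\varepsilon Q}$ cannot play the role of $M^\top$. By (2), $s_{\varepsilon Q}(\theta)=s(\theta)$ whenever consecutive scores are at most $1/\varepsilon$ apart. On those inputs it keeps all the kinks of the hard sort.

## 5. Optimal smoothness

A permutation matrix can be used in two directions. Given features $V\in\mathbb R^{n\times d}$ attached to positions, $\Pi(\theta)V$ hands them to the items. Given features $X\in\mathbb R^{n\times d}$ attached to items, $\Pi(\theta)^\top X$ lists them in sorted order. Writing $V_j$ and $X_i$ for rows, let

$$
L(V):=\max_j\frac{\|V_j-V_{j+1}\|}{\delta_j},\qquad D(X):=\max_{i,l}\frac{\|X_i-X_l\|}{\delta}.
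$$

The following is our main result.

> **Proposition 3 (Optimal Lipschitz constants).** Let $\Delta:=M(\theta)-M(\theta')$. For all $\theta,\theta'$, $V$ and $X$,
> $$\|\Delta V\|_F\le L(V)\,\|\theta-\theta'\|, \tag{6}$$
> $$\|\Delta^\top X\|_F\le D(X)\,\|\theta-\theta'\|, \tag{7}$$
> $$\|\Delta\|_{\rm op}\le\frac2\delta\,\|\theta-\theta'\|_\infty. \tag{8}$$
> For every $V$ and $X$, each inequality is an equality for some pair of distinct separated inputs. Hence no exact operator has a smaller constant in any of them.

See §A.4 for the proof. Its core is that, locally, $M$ changes along the orthonormal matrices $\Pi h_kh_k^\top$, and each of these responds to only one orthonormal coordinate of $\theta$. The effects of different merges therefore never accumulate.

For $w=\varepsilon\rho$, taking $V=I$ gives the Frobenius constant $\sqrt2/\varepsilon$. Every top-$k$ mask is $1/\varepsilon$-Lipschitz, and so is the sum of any subset of the masks. Since $M(\theta)v$ is the gradient of $\langle v,S(\theta)\rangle$, the single operator $S$ also smooths every linear combination of order statistics with the best possible constant.

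For one fixed $V$, Kirszbraun's theorem (1934) gives an extension of $\Pi(\theta)V$ from the separated inputs with the best constant. It does not make the extension linear in $V$, doubly stochastic, a gradient, or efficiently computable. The matrix $M$ has all of these properties together.

The bound also stays dimension-free outside the Euclidean norm. For $v\in\mathbb R^n$ and $1<p<\infty$, we show in §A.4 that

$$
\|\Delta v\|_p\le\max\Big(p-1,\frac1{p-1}\Big)\,L(v)\,\|\theta-\theta'\|_p . \tag{9}
$$

We do not claim that this constant is optimal when $p\ne2$.

**Optimality forces the projection.** Exactness only prescribes an operator on separated inputs. Together with optimality, it prescribes the ranks everywhere.

> **Proposition 4 (Rigidity).** Let $N$ be exact, and suppose that $\theta\mapsto N(\theta)w$ has the optimal Lipschitz constant $L(w)=1$. Then $N(\theta)w=P(\theta,w)$ for all $\theta$.

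See §A.5 for the proof. Since the projection has kinks, no optimal soft permutation matrix is differentiable everywhere.

Other exact operators can miss the optimum by a factor of order $n$. Take $w=\varepsilon\rho$, and either perturb the scores by continuous i.i.d. noise supported on an interval of length $\varepsilon$, or take successive differences of the Euclidean top-$k$ masks $P(\theta/\varepsilon,\mathbf 1_{\{1,\dots,k\}})$. In both cases the expected rank of the first item is $(n+1)/2$ at $\theta=0$ and $1$ at $\theta=\varepsilon e_1$. The ranks thus have Lipschitz constant at least $(n-1)/(2\varepsilon)$, against $1/\varepsilon$ for $M_\varepsilon$.

**Accuracy instead of exactness.** One may prefer to fix the smoothness and minimize the worst-case error. Up to a constant shift, the answer is the same operator.

> **Proposition 5 (Optimal uniform error).** Let $F:\mathbb R^n\to\mathbb R^n$ be differentiable, and suppose that $\nabla\langle v,F\rangle$ is $L(v)$-Lipschitz for every $v$. Then
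> $$\sup_\theta\|F(\theta)-s(\theta)\|\ge\|\bar w\|/4 .$$
> The map $F=S-\bar w/4$ satisfies the hypothesis and attains equality.

See §A.6 for the proof. The lower bound reduces to smoothing one scalar support function, a problem treated in general by Samakhoana & Grimmer (2025).

**Relation to majorization.** The theorem of Hardy, Littlewood and Pólya (1952, Theorem 46) says that $\mu$ is majorized by $w$, or equivalently $\mu\in\mathcal P(w)$, exactly when $\mu=Nw$ for some $N\in\mathcal B$. We call a map $N:\mathcal P(w)\to\mathcal B$ with $N(\mu)w=\mu$ a **lift**.

Several constructions of such matrices are known. For sorted vectors, positive semidefinite solutions and mixtures of block averages are classical (see Brualdi et al., 1997). Kletti et al. (2022) decompose $\mu$ into permutations for fair ranking. Beiglböck & Juillet (2021) build canonical martingale couplings by integrating over a nested family of sets, an idea related to our averaging. We are not aware of an earlier determination of the best Lipschitz constant of a lift.

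> **Corollary 1 (Sharp Lipschitz Hardy–Littlewood–Pólya theorem).** For every $w_1>\dots>w_n$, the smallest Lipschitz constant of a lift, from $\|\cdot\|$ to $\|\cdot\|_F$, is $\sqrt2/\delta$. It is attained by the restriction of $M$ to $\mathcal P(w)$.

The proof is at the end of §A.4. By composition, any soft rank with values in $\mathcal P(\rho)$ can be turned into a soft permutation matrix, losing at most a factor $\sqrt2$ in its Lipschitz constant.

**Relation to regularized assignment.** A more obvious lift minimizes a regularizer over all admissible matrices. Let $Q(N):=\frac12\|N\|_F^2$ and $E(N):=\sum_{ij}N_{ij}\log N_{ij}$.

> **Proposition 6 (Regularized lifts are not dimension-free).** Let $w=\rho$ and $\Psi\in\{Q,E\}$. The lift $N_\Psi(\mu):=\operatorname{argmin}\{\Psi(N):N\in\mathcal B,\ N\rho=\mu\}$ has Lipschitz constant at least $\sqrt{(n^2-1)/3}$.

See §A.7 for the proof.

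## 6. Fast computation and differentiation

Although $M(\theta)$ may be dense, (4) describes it with $O(n)$ numbers, so we never need to form it.

> **Proposition 7 (Complexity and gradient).** The representation (4) and the vector $S(\theta)$ can be computed exactly with $O(n\log n)$ arithmetic operations and comparisons, in $O(n)$ space. For almost every $\theta$,
> $$\nabla_\theta\langle X,M(\theta)V\rangle=\Pi(\theta)\sum_{k:\,t_k<1}\big\langle X^\top\Pi(\theta)h_k,\;V^\top h_k\big\rangle\,g_k. \tag{10}$$
> Given the representation, $M(\theta)V$, $M(\theta)^\top X$ and (10) each cost $O(nd)$ operations.

See §A.8 for the proof. Formula (10) covers both backward passes. For the output $M(\theta)V$, the incoming gradient plays the role of $X$. For the output $M(\theta)^\top X$, it plays the role of $V$.

## 7. Applications

We give two theoretical applications, both proved in §A.9.

### 7.1. Soft eigenprojectors

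The rank-one eigenprojectors of a symmetric matrix are discontinuous where eigenvalues cross. For $Z=U\operatorname{diag}(\lambda)U^\top$ with $U$ orthogonal, define

$$
G_j(Z):=U\operatorname{diag}\big(M_\varepsilon(\lambda)e_j\big)U^\top .
$$

> **Corollary 2 (Optimally stable eigenprojectors).** The matrices $G_j(Z)$ do not depend on the eigendecomposition. They are positive semidefinite, have trace one and sum to $I$. When all eigenvalue gaps are at least $\varepsilon$, $G_j(Z)$ is the eigenprojector of the $j$-th largest eigenvalue. For all symmetric $Z,Z'$,
> $$\sum_j\|G_j(Z)-G_j(Z')\|_F^2\le\frac2{\varepsilon^2}\|Z-Z'\|_F^2 .$$
> No maps that agree with the eigenprojectors on the same matrices have a smaller constant.

### 7.2. Smooth least trimmed squares

Let $\ell_i(\beta):=\frac12(y_i-\langle x_i,\beta\rangle)^2$ for $i=1,\dots,n$, and assume that any $d$ of the vectors $x_i\in\mathbb R^d$ are linearly independent. Fix $1\le k\le n-d$. Least trimmed squares (Rousseeuw, 1984) minimizes $\sum_{j>k}s_j(\ell(\beta))$. Blondel et al. (2020) soften this objective by substituting $s_{\varepsilon Q}$ for $s$. Substituting $S_\varepsilon$ makes it continuously differentiable and also keeps it robust.

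> **Corollary 3 (Robustness).** Fix $\varepsilon>0$. With $S_\varepsilon$, the minimizers stay in a bounded set when up to $\min(k,n-k-d)$ examples are replaced arbitrarily. With $s_{\varepsilon Q}$, changing one response can make the minimizers arbitrarily large.

## 8. Conclusion

We showed that the soft ranks obtained by projection onto the permutahedron are the expected ranks of an explicit soft permutation matrix, whose transpose is the Jacobian of a smooth sort. This matrix is as cheap as the ranks. It attains the best Lipschitz constant for every choice of features, and no exact operator with different ranks does so.

These are worst-case guarantees, and we have not evaluated their effect on training. They also concern the sort as a whole. At $\theta=0$, for instance, $S_\varepsilon$ overshoots the maximum by $(n-1)\varepsilon/4$, which a smoothing designed for the maximum alone can avoid.

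## References

- Beiglböck, M. and Juillet, N. Shadow couplings. *Trans. Amer. Math. Soc.*, 2021.
- Berthet, Q., Blondel, M., Teboul, O., Cuturi, M., Vert, J.-P., and Bach, F. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.
- Blondel, M., Teboul, O., Berthet, Q., and Djolonga, J. Fast differentiable sorting and ranking. *ICML*, 2020.
- Brualdi, R. A., Hwang, S.-G., and Pyo, S.-S. Vector majorization via positive definite matrices. *Linear Algebra Appl.*, 1997.
- Burkholder, D. L. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.*, 1984.
- Chiquet, J., Gutierrez, P., and Rigaill, G. Fast tree inference with weighted fusion penalties. *J. Comput. Graph. Statist.*, 2017.
- Cuturi, M., Teboul, O., and Vert, J.-P. Differentiable ranking and sorting using optimal transport. *NeurIPS*, 2019.
- Girardi, M. and Sweldens, W. A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces. *J. Fourier Anal. Appl.*, 1997.
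- Grover, A., Wang, E., Zweig, A., and Ermon, S. Stochastic optimization of sorting networks via continuous relaxations. *ICLR*, 2019.
- Hardy, G. H., Littlewood, J. E., and Pólya, G. *Inequalities*, 2nd ed. Cambridge University Press, 1952.
- Hocking, T. D., Joulin, A., Bach, F., and Vert, J.-P. Clusterpath: an algorithm for clustering using convex fusion penalties. *ICML*, 2011.
- Hoffman, A. J. and Wielandt, H. W. The variation of the spectrum of a normal matrix. *Duke Math. J.*, 1953.
- Kirszbraun, M. D. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 1934.
- Kletti, T., Renders, J.-M., and Loiseau, P. Introducing the expohedron for efficient Pareto-optimal fairness-utility amortizations in repeated rankings. *WSDM*, 2022.
- Paulus, A., Geist, A. R., Musil, V., Hoffmann, S., Beker, O., and Martius, G. SoftJAX & SoftTorch: empowering automatic differentiation libraries with informative gradients. arXiv:2603.08824, 2026.
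- Petersen, F., Borgelt, C., Kuehne, H., and Deussen, O. Differentiable sorting networks for scalable sorting and ranking supervision. *ICML*, 2021.
- Prillo, S. and Eisenschlos, J. M. SoftSort: a continuous relaxation for the argsort operator. *ICML*, 2020.
- Radchenko, P. and Mukherjee, G. Convex clustering via $\ell_1$ fusion penalization. *J. R. Stat. Soc. B*, 2017.
- Rousseeuw, P. J. Least median of squares regression. *J. Amer. Statist. Assoc.*, 1984.
- Samakhoana, T. and Grimmer, B. The optimal smoothings of sublinear functions and convex cones. arXiv preprint, 2025.
- Sander, M. E., Puigcerver, J., Djolonga, J., Peyré, G., and Blondel, M. Fast, differentiable and sparse top-k: a convex analysis perspective. *ICML*, 2023.
- Struski, Ł., Bednarczyk, M. B., Podolak, I. T., and Tabor, J. LapSum – one method to differentiate them all: ranking, sorting and top-k selection. arXiv:2503.06242, 2025.

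# Appendix

## A. Proofs

### A.1. Proof of Lemma 1 (Haar expansion of the path)

**Item 1.** The $A_k$ are orthogonal projectors with nested ranges, and each merge lowers the rank by one. The unit vector $h_k$ satisfies $A_{k-1}h_k=h_k$ and $A_kh_k=0$. Hence $A_{k-1}-A_k=h_kh_k^\top$. These projectors are mutually orthogonal and sum to $I-J$.

**Item 2.** Any $x\perp\mathbf 1$ equals $\sum_jc_j\alpha_j$ with $c_j=x_1+\dots+x_j$. The positive entries of $h_k$ precede its negative entries, so its coefficients $c_j$ are nonnegative. Since $\omega_k=\sum_jc_j\delta_j$,

$$
g_k=\sum_j\frac{c_j\delta_j}{\omega_k}\cdot\frac{\alpha_j}{\delta_j}
$$

is a convex combination. In particular, $\langle h_k,v\rangle\ge0$ for every $v\in\mathcal K$.

**Item 3.** Across adjacent blocks $B,C$, the vector $A_k(s-tw)$ drops by a positive multiple of $t(B,C)-t$. It therefore lies in $\mathcal K$ if and only if $t\le t_{k+1}$, and all its drops are strict when $t<t_{k+1}$.

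For $1\le k\le n-1$ we have $\langle h_k,s-t_kw\rangle=0$. Hence $A_k(s-t_kw)=A_{k-1}(s-t_kw)\in\mathcal K$, which gives $t_k\le t_{k+1}$. Also $t_1\ge0$, since $s\in\mathcal K$.

Now let $t\in[t_k,t_{k+1})$, and split $s-tw=x+y$ with

$$
x:=A_k(s-tw)\in\mathcal K,\qquad y:=(I-A_k)(s-tw)=\sum_{l\le k}(t_l-t)\,\omega_lh_l .
$$

Then $\langle y,x\rangle=0$, and $\langle y,v\rangle\le0$ for all $v\in\mathcal K$ by item 2. Thus $x=\operatorname{iso}(s-tw)$. Its level sets are the blocks because its drops are strict. Expanding $A_k=J+\sum_{l>k}h_lh_l^\top$ gives (3). ∎

### A.2. Proof of Proposition 1 (Closed forms)

By definition, $A(t)$ and $S(\theta)$ depend on $\theta$ only through $s$. By Lemma 1, the blocks of $A(t)$ coarsen as $t$ grows, and at $t=0$ they are the classes of tied entries of $s$. Two choices of $\Pi(\theta)$ differ by a right factor $R$ that permutes within these classes. Since $RA(t)=A(t)$, the matrix $M(\theta)$ is well defined.

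For any valid sequence of merges, Lemma 1 gives

$$
A(t)=J+\sum_k\mathbf 1[t<t_k]\,h_kh_k^\top .
$$

Using (3) together with $s=Js+\sum_kt_k\omega_kh_k$ and $\bar w=\sum_k\omega_kh_k$, we also get

$$
\operatorname{iso}(s-tw)+tw=s+\sum_k(t-t_k)_+\,\omega_kh_k .
$$

Integrating both identities over $[0,1]$ proves (4) and (5). ∎

### A.3. Proof of Proposition 2 (Properties of $M$ and $S$)

**Cells.** Fix a permutation matrix $\Pi$, a sequence of merges and an index $m\in\{0,\dots,n-1\}$. The associated *cell* is the set of $\theta$ such that

- $\Pi^\top\theta\in\mathcal K$;
- at each step, the prescribed pair minimizes $t(B,C)$;
- $t_k\le1$ for $k\le m$, and $t_k\ge1$ for $k>m$.

These are weak linear inequalities in $\theta$. The cells are therefore finitely many closed convex polyhedra, and they cover $\mathbb R^n$. In particular, every segment can be cut into finitely many pieces, each contained in one cell.

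On a cell, the $h_k$ are fixed and $t_k=\langle g_k,\Pi^\top\theta\rangle$. If $\theta,\theta'$ lie in the same cell and $u:=\Pi^\top(\theta-\theta')$, then (4) gives

$$
M(\theta)-M(\theta')=\Pi\sum_{k\le m}\langle g_k,u\rangle\,h_kh_k^\top=\Pi\sum_{k\le m}\langle h_k,u\rangle\,h_kg_k^\top . \tag{11}
$$

**Consistency.** Each $A(t)$ is doubly stochastic, hence so is $M(\theta)$. By (4) and (3),

$$
\Pi(\theta)^\top M(\theta)w=Jw+\sum_k\min(t_k,1)\,\omega_kh_k=s-\operatorname{iso}(s-w).
$$

Thus $M(\theta)w=P(\theta,w)$ by (2). For $w=\varepsilon\rho$, this reads $M_\varepsilon(\theta)\rho=P(\theta/\varepsilon,\rho)$. The isometry $x\mapsto(n+1)\mathbf 1-x$ preserves $\mathcal P(\rho)$, and adding a multiple of $\mathbf 1$ to a point does not change its projection. Therefore

$$
M_\varepsilon(\theta)\iota=(n+1)\mathbf 1-P(\theta/\varepsilon,\rho)=P(-\theta/\varepsilon,\rho).
$$

**Differentiability.** The map $M$ is affine on each set of a finite closed cover, so it is continuous. On a cell, (5) shows that $S$ agrees with the polynomial map

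$$
\theta\mapsto\Pi^\top\theta+\frac12\sum_{k\le m}\big(1-\langle g_k,\Pi^\top\theta\rangle\big)^2\omega_kh_k .
$$

At points of the cell, the Jacobian of this polynomial is

$$
\Big(I-\sum_{k\le m}(1-t_k)h_kh_k^\top\Big)\Pi^\top=M(\theta)^\top .
$$

Integrating piece by piece along a segment gives, for all $\theta$ and $x$,

$$
S(\theta+x)-S(\theta)=\int_0^1M(\theta+\tau x)^\top x\,d\tau .
$$

Since $M$ is continuous, $S$ is continuously differentiable with Jacobian $M^\top$.

**Exactness.** If $\theta$ is separated, then $t_1=\min_j(s_j-s_{j+1})/\delta_j\ge1$. Hence every $t_k\ge1$, and (4) and (5) reduce to $\Pi(\theta)$ and $s(\theta)$.

**Symmetry.** We have $s(R\theta)=s(\theta)$, and $R\,\Pi(\theta)$ is a valid choice of $\Pi(R\theta)$.

**Order preservation.** The integrand defining $S$ lies in $\mathcal K$. Averaging over intervals preserves $\mathcal K$, so $\Pi(\theta)^\top M(\theta)v\in\mathcal K$ for $v\in\mathcal K$. It remains to choose $\Pi(\theta)$ so that item $i$ precedes item $l$.

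**Convexity and error.** Let $v\in\mathcal K$. Within a cell, (11) gives

$$
\big\langle\theta-\theta',(M(\theta)-M(\theta'))v\big\rangle=\sum_{k\le m}\langle h_k,u\rangle^2\langle g_k,v\rangle\ge0 .
$$

Along any segment, the derivative of $\langle v,S\rangle$ is thus continuous and nondecreasing on each piece, which proves convexity. The error bound follows from (5), because $0\le(1-t_k)_+^2\le1$, $\langle h_k,v\rangle\ge0$ and $\sum_k\omega_kh_k=\bar w$. ∎

### A.4. Proof of Proposition 3 (Optimal Lipschitz constants)

**Upper bounds.** In any norm, lengths add along a segment. It therefore suffices to treat $\theta,\theta'$ in one cell, where (11) holds.

Since the $h_k$ are orthonormal,

$$
\|\Delta V\|_F^2=\sum_{k\le m}\langle h_k,u\rangle^2\,\|V^\top g_k\|^2 .
$$

By item 2 of Lemma 1, $\|V^\top g_k\|\le\max_j\|V^\top\alpha_j\|/\delta_j=L(V)$. Since $\sum_k\langle h_k,u\rangle^2\le\|u\|^2=\|\theta-\theta'\|^2$, we obtain (6).

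The matrix $\Pi^\top\Delta$ is symmetric, so $\Delta^\top X=\Pi^\top\Delta\,\Pi^\top X$. Applying (6) to $V=\Pi^\top X$ and using $L(\Pi^\top X)\le D(X)$ gives (7).

The nonzero eigenvalues of $\Pi^\top\Delta$ are among the numbers $\langle g_k,u\rangle$. By item 2 of Lemma 1,

$$
|\langle g_k,u\rangle|\le\max_j\frac{|u_j-u_{j+1}|}{\delta_j}\le\frac{2\|u\|_\infty}{\delta},
$$

which gives (8).

**Equality cases.** The matrix $I-\alpha_j\alpha_j^\top$ swaps positions $j$ and $j+1$. For any permutation matrix $\Pi$, the inputs $\theta:=\Pi w$ and $\theta':=\Pi(I-\alpha_j\alpha_j^\top)w$ are separated, and

$$
\theta-\theta'=\delta_j\Pi\alpha_j,\qquad\Delta=\Pi\alpha_j\alpha_j^\top .
$$

Thus $\|\theta-\theta'\|=\sqrt2\,\delta_j$ and $\|\Delta V\|_F=\sqrt2\,\|V_j-V_{j+1}\|$. Choosing $j$ to attain $L(V)$ gives equality in (6).

Now choose $j$ with $\delta_j=\delta$, and let $\Pi$ place two items $i,l$ that attain $D(X)$ in positions $j,j+1$. Then $\|\Delta^\top X\|_F=\sqrt2\,\|X_i-X_l\|$, $\|\Delta\|_{\rm op}=2$ and $\|\theta-\theta'\|_\infty=\delta$. This gives equality in (7) and (8). Every exact operator agrees with $M$ on these inputs. ∎

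**Proof of (9).** Burkholder (1984) proves that if $(d_k)$ is a real martingale difference sequence and $a_k\in[-1,1]$ are constants, then for $1<p<\infty$,

$$
\Big\|\sum_ka_kd_k\Big\|_p\le\max\Big(p-1,\frac1{p-1}\Big)\Big\|\sum_kd_k\Big\|_p .
$$

Following Girardi & Sweldens (1997), we apply this to a Haar expansion. Work in one cell, and give the positions the uniform measure. The sequence $A_{n-1}u,\dots,A_0u$ is a martingale. Its differences are $Ju$ and the vectors $\langle h_k,u\rangle h_k$, and they sum to $u$. By (11),

$$
\Pi^\top\Delta v=\sum_{k\le m}\langle g_k,v\rangle\,\langle h_k,u\rangle h_k .
$$

This is a transform of the martingale with coefficients bounded by $L(v)$ in absolute value, and (9) follows. ∎

**Proof of Corollary 1.** On $\mathcal P(w)$ we have $M(\mu)w=P(\mu,w)=\mu$, so $M$ is a lift. By (6), its constant is at most $L(I)=\sqrt2/\delta$.

Conversely, suppose that $N\in\mathcal B$ satisfies $Nw=\Pi w$. By Birkhoff's theorem, $N$ is a convex combination of permutation matrices $R$. The points $Rw$ are distinct and lie on a common sphere, so $N=\Pi$. Every lift thus agrees with $M$ at the vertices of $\mathcal P(w)$, and the equality cases above are pairs of vertices. ∎

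### A.5. Proof of Proposition 4 (Rigidity)

Let $\mu:=P(\theta,w)$ and $y:=\theta-\mu$. Then $\mu$ maximizes $\langle y,\cdot\rangle$ over $\mathcal P(w)$. Write $\mu=\sum_a\lambda_aq_a$ as a convex combination of vertices $q_a=\Pi_aw$, with all $\lambda_a>0$.

Each $q_a$ also maximizes $\langle y,\cdot\rangle$. Hence $\Pi_a^\top y\in\mathcal K$, since otherwise an adjacent swap would increase the objective. The point $\theta_a:=q_a+y$ satisfies $\Pi_a^\top\theta_a\in w+\mathcal K$. It is therefore separated, and $N(\theta_a)w=q_a$.

Put $x:=N(\theta)w$. The Lipschitz assumption gives $\|x-q_a\|\le\|\theta-\theta_a\|=\|\mu-q_a\|$. Averaging squares, as in the usual proof of Kirszbraun's theorem, yields

$$
\|x-\mu\|^2=\sum_a\lambda_a\big(\|x-q_a\|^2-\|\mu-q_a\|^2\big)\le0 .
$$

Thus $x=\mu$. ∎

### A.6. Proof of Proposition 5 (Optimal uniform error)

Let $\eta:=\sup_\theta\|F(\theta)-s(\theta)\|$ and $f:=\langle\bar w,F\rangle$. Since $L(\bar w)=1$, every permutation matrix $R$ satisfies

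$$
f(R\bar w)\le f(0)+\langle\nabla f(0),R\bar w\rangle+\tfrac12\|\bar w\|^2 .
$$

Since $s(R\bar w)=\bar w$ and $s(0)=0$, we also have $f(R\bar w)\ge\|\bar w\|^2-\eta\|\bar w\|$ and $f(0)\le\eta\|\bar w\|$. Averaging over $R$ removes the linear term and gives $\eta\ge\|\bar w\|/4$.

The map $S-\bar w/4$ satisfies the hypothesis by Proposition 2 and (6). By (5), its error is

$$
\sum_k\Big(\tfrac12(1-t_k)_+^2-\tfrac14\Big)\omega_kh_k .
$$

Each bracket lies in $[-\frac14,\frac14]$ and $\sum_k\omega_k^2=\|\bar w\|^2$, so the error has norm at most $\|\bar w\|/4$. ∎

### A.7. Proof of Proposition 6 (Regularized lifts are not dimension-free)

Fix $n$, let $\bar\rho:=\rho-J\rho$, and consider $\mu_\eta:=\rho-\eta\bar\rho\in\mathcal P(\rho)$ as $\eta\downarrow0$. For $N\in\mathcal B$, let $\kappa(N):=n-\operatorname{tr}N$ be its off-diagonal mass. If $N\rho=\mu_\eta$, then

$$
\kappa(N)\le\sum_{ij}N_{ij}(\rho_i-\rho_j)^2=2\|\rho\|^2-2\langle\rho,N\rho\rangle=2\eta\|\bar\rho\|^2,
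$$

with equality when $N$ is tridiagonal.

A tridiagonal solution exists for small $\eta$. Indeed, $\bar\rho=\sum_jc_j\alpha_j$ with $c_j=j(n-j)/2$, so $N_0:=I-\eta\sum_jc_j\alpha_j\alpha_j^\top$ is doubly stochastic and maps $\rho$ to $\mu_\eta$.

All entries of $N-I$ are $O(\eta)$, uniformly over feasible $N$. An off-diagonal entry $x$ therefore satisfies

$$
x\log x=x\log\eta+\eta\cdot\frac x\eta\log\frac x\eta=x\log\eta+O(\eta),
$$

while each diagonal entry contributes $O(\eta)$ to $E$. Hence, uniformly over feasible $N$,

$$
E(N)=-\kappa(N)\log(1/\eta)+O(\eta),\qquad Q(N)=\frac n2-\kappa(N)+O(\eta^2).
$$

Comparing the minimizer with $N_0$ gives $\kappa(N_\Psi(\mu_\eta))\ge2\eta\|\bar\rho\|^2-o(\eta)$ in both cases.

As in the proof of Corollary 1, $N_\Psi(\rho)=I$. By Cauchy–Schwarz on the diagonal, $\|N-I\|_F\ge\kappa(N)/\sqrt n$. Using $\|\bar\rho\|^2=n(n^2-1)/12$, we conclude that

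$$
\liminf_{\eta\downarrow0}\frac{\|N_\Psi(\mu_\eta)-N_\Psi(\rho)\|_F}{\|\mu_\eta-\rho\|}\ge\frac{2\|\bar\rho\|}{\sqrt n}=\sqrt{\frac{n^2-1}3}. \qquad ∎
$$

### A.8. Proof of Proposition 7 (Complexity and gradient)

**Construction.** After sorting, prefix sums of $s$ and $w$ give any $t(B,C)$ in constant time. Keep the blocks in a linked list and the ratios of adjacent pairs in a binary heap. Each merge deletes at most three ratios and inserts at most two. The $n-1$ merges thus take $O(n\log n)$ time. For each merge we store $t_k$, $\omega_k$ and the endpoints of $B_k$ and $C_k$. The square roots in $h_k$ cancel in (4), (5) and (10), so they need not be computed.

**Products.** All the inner products $\langle h_k,x\rangle$ can be read from the prefix sums of $x$ in $O(n)$ total time. Each $h_k$ is piecewise constant with at most three jumps. A combination $\sum_kc_kh_k$ is therefore obtained in $O(n)$ time by accumulating the jumps and taking one prefix sum. Applying these two routines column by column evaluates (5), the products with (4), and (10).

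**Gradient.** Almost every $\theta$ is interior to a cell and has no $t_k$ equal to $1$. Near such a point, (4) shows that $\langle X,M(\theta)V\rangle$ equals a constant plus

$$
\sum_{k:\,t_k<1}\langle\Pi g_k,\theta\rangle\,\big\langle X^\top\Pi h_k,\;V^\top h_k\big\rangle .
$$

Differentiating gives (10). ∎

### A.9. Proofs of Corollaries 2 and 3 (Applications)

**Eigenprojectors.** By symmetry, equal eigenvalues receive equal rows of $M_\varepsilon(\lambda)$, and reordering $\lambda$ reorders these rows. Hence $G_j$ is well defined. Positivity, the traces and the sum follow from double stochasticity. Agreement with the eigenprojectors follows from exactness.

For the inequality we use the argument of Hoffman & Wielandt (1953). Let $Z'=U'\operatorname{diag}(\lambda')U'^\top$ and $W_{il}:=(U^\top U')_{il}^2$. Then $W\in\mathcal B$, and for all $a,b\in\mathbb R^n$,

$$
\|U\operatorname{diag}(a)U^\top-U'\operatorname{diag}(b)U'^\top\|_F^2=\sum_{il}W_{il}(a_i-b_l)^2 .
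$$

The left side of the claimed inequality minus its right side is thus a linear function of $W$. At a permutation matrix $R$, this function equals

$$
\|M_\varepsilon(\lambda)-M_\varepsilon(R\lambda')\|_F^2-\frac2{\varepsilon^2}\|\lambda-R\lambda'\|^2,
$$

which is nonpositive by (6). By Birkhoff's theorem it is nonpositive on all of $\mathcal B$. Sharpness follows by placing the equality cases of §A.4 on the diagonal. ∎

**Robustness.** Let $T(\beta):=\sum_{j>k}s_j(\ell(\beta))$, and let $T_\varepsilon$ be the same sum with $S_\varepsilon$ in place of $s$. Item 6 of Proposition 2, with $v=-\mathbf 1_{\{k+1,\dots,n\}}$, gives

$$
0\le T-T_\varepsilon\le\varepsilon k(n-k)/4
$$

for any data. After the replacement, at least $n-k$ examples are untouched. Hence $T(0)\le\frac12\|y\|^2$, where $y$ is the original response vector, and every minimizer $\beta$ of $T_\varepsilon$ satisfies

$$
T(\beta)\le\tfrac12\|y\|^2+\varepsilon k(n-k)/4 .
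$$

At least $d$ of the $n-k$ losses retained by $T(\beta)$ belong to untouched examples. Their residuals are bounded and their inputs span $\mathbb R^d$. Since there are finitely many choices of such examples, $\beta$ is bounded independently of the replacement.

For the second claim, the vector $s_{\varepsilon Q}(\ell)$ is sorted (Blondel et al., 2020, Proposition 2). By (2), its consecutive gaps are at most $1/\varepsilon$. It also has the same mean as $\ell$, since it lies in $\mathcal P(\ell)$. Each of its entries is therefore within $(n-1)/\varepsilon$ of $\operatorname{mean}(\ell)$.

It follows that a minimizer of the trimmed objective built from $s_{\varepsilon Q}$ minimizes $\operatorname{mean}(\ell(\beta))$ up to $2(n-1)/\varepsilon$. This function is a quadratic whose Hessian is positive definite and independent of $y$. The minimizer thus stays within a fixed distance of the least squares estimate. Since $x_1\ne0$, that estimate diverges as $y_1\to\infty$. ∎
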